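# Sharp Rates and Noncomputable Limits of a Feasible Distributed SQO Method for Two-block Linearly Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed sequential quadratic optimization (SQO) method of Jian, Chen, Tang and Yin divides the slack of the coupling inequalities between two blocks. It accepts the split direction $d_k$ if the two block multipliers differ by $O(\|d_k\|^\tau)$, and otherwise solves a centralized subproblem. We determine how convergence depends on this test, for a class of objectives containing all convex quadratics. For $0<\tau<1$, the exact worst-case order of the error is $k^{-\tau/(1-\tau)}$. For $\tau=1$, it is linear. If the test is removed, the iterates still have finite length, and the iterative complexity is $O(\epsilon^{-1})$ with an optimal exponent. However, no computable rate remains. On strongly convex quadratic programs with rational data, the coordinates of the limits are exactly the weakly computable real numbers, some of which encode the halting problem. We also give an indefinite quadratic objective and a convex rational objective for which the split iterates are bounded and do not converge.

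## 1 Introduction

We study the two-block problem

$$\min\ J(u):=f(x)+\theta(y)\quad\text{s.t.}\quad Ex+Fy\le b,\quad x\in\mathcal X,\quad y\in\mathcal Y, \tag{1}$$

where $u=(x,y)\in\mathbb R^n$, the functions $f,\theta$ are smooth, and $\mathcal X,\mathcal Y$ are polyhedra.

### 1.1 Distributed SQO method

Jian et al. [1] let each block solve a quadratic optimization (QO) subproblem within its share of the slack. This produces a direction $d_k$ and two multipliers $\mu_k^x,\mu_k^y$ for the same coupling constraint. The direction is used if

$$\min\{\|\mu_k^x\|,\|\mu_k^y\|\}\le M,\qquad \|\mu_k^x-\mu_k^y\|\le M_1\|d_k\|^\tau . \tag{2}$$

Otherwise, a QO in all variables is solved.

For every $\tau>0$, they prove subsequential convergence to KKT points and an $O(\epsilon^{-2})$ bound for reaching a step shorter than $\epsilon$. Under regularity and second-order assumptions, they prove superlinear convergence for $\tau>1$. Their general model also has equality constraints, but their superlinear and quadratic rates concern (1). They leave open linear convergence under the Kurdyka–Łojasiewicz (KŁ) property.

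A weaker test permits more distributed steps. We therefore ask: *what happens when $\tau\le1$, and what does the method compute when the test is removed?*

### 1.2 Related convergence theory

Without (2), the method is a Jacobi-type scheme for a game with shared constraints. For such games, Facchinei et al. [2] give decomposition methods whose accumulation points are equilibria. These points need not be stationary for (1). Hence the error-bound theory [3] and the KŁ theory [4], which bound a stationarity residual by the step, do not apply.

The closest finite-length results concern products of matrices [5], averaging dynamics [6], and unrestricted relaxed projections onto subspaces [7] or polyhedral cones [8]. In our setting, the polyhedra move with the iterates, the metric varies, and the objective need not be quadratic. We use conformal decomposition, which is due to Rockafellar [9] and was applied to block descent in [10].

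Our examples use the known idea of simulating machines by piecewise linear dynamics [11, 12], in particular by continuous Petri nets [13]. Pathologies of block methods are known for specially constructed smooth convex functions [14] and computable functions [15]. Our slow and noncomputable examples need only a squared Euclidean distance and linearly independent constraints.

### 1.3 Contributions

Let $N(\epsilon)$ be the first $k$ with $\|u_{k+1}-u_k\|<\epsilon$, which is the absolute termination criterion of [1].

- For the class in Assumption 3.1, we obtain the worst-case orders below (Theorems 3.2, 4.1 and 5.1–5.3). The upper bounds need no constraint qualification. Each lower bound holds on one fixed least-distance problem with exact Hessians.

| Test (2) | Distance to the limit | $N(\epsilon)$ |
|---|---|---|
| $\tau=1$ | R-linear | $\Theta(\log(1/\epsilon))$ |
| $0<\tau<1$ | $\Theta(k^{-\tau/(1-\tau)})$ | $\Theta(\epsilon^{\tau-1})$ |
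| removed | tends to $0$, with no computable rate | $\epsilon^{-1+o(1)}$ |

- We characterize the numbers that the split iteration produces as limits on rational strongly convex quadratic programs (Theorem 5.3).

- For strictly convex objectives, the whole sequence converges with or without the test (Theorem 3.1). Without the test, convexity together with the KŁ property is not sufficient (Theorem 5.4).

Section 2 states the algorithms. Sections 3 and 4 prove the upper bounds, and Section 5 constructs the examples.

**Notations.** The feasible set of (1) is $\mathcal F=\{u:\mathcal Au\le\hat b\}$, its solution set is $U_*$, and its optimal value is $J_*$. We write $g_k=\nabla J(u_k)$, $s_k=b-Ex_k-Fy_k$ and $\|d\|_H^2=d^\top Hd$. The projection onto $L$ is $\Pi_L$. The relation $\asymp$ means equality up to positive constant factors. Constants may depend on the problem and the parameters.

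## 2 Algorithms and basic properties

**Algorithm 1** (the method of [1] for problem (1)).

**Step 0.** Choose $u_0\in\mathcal F$, $c\in[0,1]$, $\rho\in(0,\frac12)$, $\sigma\in(0,1)$ and $M,M_1,\tau>0$.

**Step 1.** Choose $H_k=\operatorname{diag}(H_k^x,H_k^y)\succ0$. Obtain $d_k=(d_k^x,d_k^y)$ and the coupling multipliers $\mu_k^x,\mu_k^y$ from

$$\min\Big\{\nabla f(x_k)^\top d^x+\tfrac12\|d^x\|^2_{H_k^x}:\ Ed^x\le(1-\tfrac c2)s_k,\ x_k+d^x\in\mathcal X\Big\},$$

$$\min\Big\{\nabla\theta(y_k)^\top d^y+\tfrac12\|d^y\|^2_{H_k^y}:\ Fd^y\le(1-\tfrac c2)s_k,\ y_k+d^y\in\mathcal Y\Big\}.$$

**Step 2.** If (2) holds, set $\bar t=1/(2-c)$ and go to Step 4.

**Step 3.** Replace $d_k$ by the minimizer of $g_k^\top d+\frac12\|d\|_{H_k}^2$ subject to $u_k+d\in\mathcal F$. Set $\bar t=1$.

**Step 4.** Stop if $d_k=0$. Otherwise, let $t_k$ be the largest $t\in\{\bar t,\bar t\sigma,\bar t\sigma^2,\dots\}$ with

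$$J(u_k+td_k)\le J(u_k)-\rho t\|d_k\|_{H_k}^2 .$$

Set $u_{k+1}=u_k+t_kd_k$ and return to Step 1.

**Algorithm 2** (the split iteration) is Algorithm 1 with the direction of Step 1 always accepted.

We consider infinite runs and make the following assumption throughout Sections 2–4.

**Assumption 2.1.** The set $\Omega=\{u\in\mathcal F:J(u)\le J(u_0)\}$ is bounded, $\nabla J$ is Lipschitz on bounded subsets of $\mathcal F$, and $\eta I\preceq H_k\preceq\bar\eta I$ for constants $\eta,\bar\eta>0$.

All trial points are feasible, because a split direction satisfies $\bar t(Ed_k^x+Fd_k^y)\le s_k$. Since $d=0$ is feasible in each subproblem, $g_k^\top d_k\le-\|d_k\|_{H_k}^2$. Thus the directions are bounded, and the descent lemma and Step 4 give

$$t_k\ge\underline t>0,\qquad \sum_k\|d_k\|^2<\infty. \tag{3}$$

**Lemma 2.1.** There is a finite set $V$ of unit vectors, spanning $\mathbb R^n$ and depending only on the constraint matrices, such that every direction of either algorithm can be written as

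$$d_k=\sum_{v\in V}\alpha_{k,v}v,\qquad \alpha_{k,v}\ge0,\qquad \sum_v\alpha_{k,v}\le\sqrt n\,\|d_k\|,$$

where

$$\pi_{k,v}:=-(g_k+H_kd_k)^\top v\ge0\quad\text{whenever }\alpha_{k,v}>0 .$$

**Proof.** Regard the two subproblems of Step 1 as one QO in $d$. In both Steps 1 and 3, the constraints on $d$ have a fixed matrix and a nonnegative right-hand side. Stack these two matrices and $I_n$ into a matrix $R$.

Prescribing a weak sign for every component of $Rz$ defines finitely many polyhedral cones covering $\mathbb R^n$. Let $V$ consist of finitely many unit generators for each cone. Expand $d_k$ in the generators of a cone containing it.

These generators lie in one orthant, so $\sum_v\alpha_{k,v}\le\|d_k\|_1\le\sqrt n\|d_k\|$. Moreover, each component of $R(d_k-\alpha_{k,v}v)$ lies between $0$ and the corresponding component of $Rd_k$. Hence $d_k-\alpha_{k,v}v$ is feasible for the QO, and optimality of $d_k$ gives $\alpha_{k,v}\pi_{k,v}\ge0$. ∎

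## 3 Global convergence and iterative complexity

Call $u\in\mathcal F$ *blockwise stationary* if each block satisfies the KKT conditions of (1) with the other block fixed.

**Theorem 3.1.** For either algorithm, every accumulation point is blockwise stationary. If $J$ is strictly convex, the whole sequence converges.

**Proof.** Let $\bar u$ be an accumulation point and $\bar g=\nabla J(\bar u)$. Take a subsequence converging to $\bar u$ on which the type of step and the active rows of the QO are fixed. Since $d_k\to0$, the corresponding constraints of (1) are active at $\bar u$. The vectors $-g_k-H_kd_k$ lie in the closed cone generated by these rows, and hence so does $-\bar g$. This proves the first claim.

For the second claim, note that

$$t_k\sum_v\alpha_{k,v}\pi_{k,v}\le-t_kg_k^\top d_k\le J(u_k)-J(u_{k+1})+O(\|d_k\|^2).$$

By (3), the left side is summable. Put $L=\operatorname{span}\{v\in V:\bar g^\top v=0\}$. There are $\varepsilon,\gamma>0$ such that $|\pi_{k,v}|\ge\gamma$ for all $v\notin L$ whenever $k$ is large and $\|u_k-\bar u\|\le\varepsilon$. Therefore $\operatorname{dist}(u_{k+1}-u_k,L)$ is summable over these indices.

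Suppose the sequence does not converge. After decreasing $\varepsilon$, it leaves the $\varepsilon$-ball around $\bar u$ infinitely often. Follow it from iterates tending to $\bar u$ until their first exits from this ball. The exit points accumulate at some $u'\in\mathcal F$ with

$$\|u'-\bar u\|=\varepsilon,\qquad u'-\bar u\in L,\qquad J(u')=\lim_kJ(u_k)=J(\bar u).$$

Since $\bar g\perp L$, this contradicts strict convexity. ∎

For quantitative bounds we use the function class of Luo and Tseng [3].

**Assumption 3.1.**

(i) $J(u)=h(Qu)+q^\top u$, where $Q$ is any matrix and $h$ is strongly convex with a Lipschitz gradient.

(ii) For all $k$,
$$J(u_{k+1})-J(u_k)-t_kg_k^\top d_k\le(1-\rho)t_k\|d_k\|_{H_k}^2 .$$

Let $\ell>0$ be a Lipschitz constant of $\nabla J$.

**Remark 3.1.** Part (ii) holds if $H_k\succeq\ell I$, or if $J$ is quadratic and $H_k\succeq\nabla^2J$. If $J\in C^2$, Taylor's formula also gives it for large $k$ under the condition $\|(H_k-\nabla^2J(u_k))d_k\|=o(\|d_k\|)$ used in [1]. This suffices for all the asymptotic conclusions below.

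Let $\mathcal L$ be the finite family of subspaces spanned by subsets of $V$, including $\{0\}$. The next lemma measures the decrease available along each of them.

**Lemma 3.1.** Under Assumption 3.1(i), there are $\Gamma\ge1$ and maps $r_L:\Omega\to[0,\infty)$, $p_L:\Omega\to L^\perp$, for $L\in\mathcal L$, such that

$$\|\nabla J(u)-p_L(u)\|\le\Gamma r_L(u),\qquad r_L(u)\le\Gamma\|\Pi_L\nabla J(u)\|, \tag{4}$$

$$r_L(u')^2-r_L(u)^2\le J(u')-J(u)-p_L(u)^\top(u'-u). \tag{5}$$

Each $r_L$ is $\Gamma$-Lipschitz and is constant on $U_*$.

**Proof.** *Case A: $q\perp L\cap\ker Q$.* Then $J$ is constant along $L\cap\ker Q$ and uniformly strongly convex along its orthogonal complement in $L$. Let $u_L$ minimize $J$ on the affine space $u+L$, and set

$$r_L(u)^2=J(u)-J(u_L),\qquad p_L(u)=\nabla J(u_L)\in L^\perp .$$

Smoothness and convexity give $\|\nabla J(u)-p_L(u)\|^2\le2\ell\, r_L(u)^2$. The strong convexity just noted gives the second inequality in (4). By convexity, $J(u'_L)\ge J(u_L)+p_L(u)^\top(u'-u)$, which is (5). Finally, $r_L(u)$ depends only on $Qu$, and $Qu$ is constant on $U_*$ by strict convexity of $h$.

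*Case B: some unit vector $z\in L\cap\ker Q$ has $q^\top z>0$.* Then $\|\Pi_L\nabla J\|\ge q^\top z$ everywhere. Set $r_L^2=J-J_*+1$ and $p_L=0$. Compactness of $\Omega$ gives (4), while (5) and constancy on $U_*$ are immediate.

In both cases, enlarge $\Gamma$ so that $\Gamma^2\ge\ell/2$. Then (4), (5) and the descent lemma give $r_L(u')^2\le(r_L(u)+\Gamma\|u'-u\|)^2$. ∎

**Lemma 3.2.** Let Assumption 3.1 hold and fix $\kappa>0$. At iteration $k$, define

$$A_L=\sum_{v\notin L}\alpha_{k,v},\qquad B_L=\sum_{v:\ |g_k^\top v|\ge\kappa r_L(u_k)}\alpha_{k,v}.$$

There are $K_1,K_2>0$, independent of $k$ and $L$, such that

$$r_L(u_{k+1})-r_L(u_k)\le t_k(K_1A_L-K_2B_L).$$

**Proof.** Omit the index $k$, and write $r=r_L(u_k)$, $r'=r_L(u_{k+1})$, $p=p_L(u_k)$. Set

$$\varepsilon_0=\frac{\rho\eta}{2\bar\eta},\qquad K_2=\frac{\kappa\varepsilon_0}{2\sqrt n},\qquad K_1=\frac{\Gamma+K_2\sqrt n}{\varepsilon_0}.$$

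If $A_L\ge\varepsilon_0\|d\|$, the claim follows from $r'-r\le t\Gamma\|d\|$ and $B_L\le\sqrt n\|d\|$.

Otherwise, put $e=\sum_{v\notin L}\alpha_vv$. Then $\|e\|\le A_L<\varepsilon_0\|d\|$ and $p\perp d-e$. By (5) and Assumption 3.1(ii),

$$\begin{aligned}
\frac{r'^2-r^2}{t}&\le(g-p)^\top d+(1-\rho)\|d\|_H^2\\
&=-\sum_{v\in L}\alpha_v\pi_v-\rho\|d\|_H^2+d^\top He+(g-p)^\top e\\
&\le-S+\Gamma rA_L,
\end{aligned}$$

where $S=\sum_{v\in L}\alpha_v\pi_v+\frac12\rho\eta\|d\|^2>0$. In particular, $r>0$.

When $\alpha_v>0$, we have $|g^\top v|\le\pi_v+\bar\eta\|d\|$. Hence

$$\kappa r(B_L-A_L)\le\sum_{v\in L}\alpha_v|g^\top v|\le\sum_{v\in L}\alpha_v\pi_v+\sqrt n\,\bar\eta\|d\|^2\le\frac{\sqrt n}{\varepsilon_0}S .$$

Consequently,

$$r'-r\le\frac{r'^2-r^2}{2r}\le t\Big(\frac\Gamma2A_L-K_2(B_L-A_L)\Big)\le t(K_1A_L-K_2B_L).\qquad∎$$

**Theorem 3.2.** Under Assumption 3.1, there is a Lipschitz function $\Phi:\Omega\to[0,\infty)$, constant on $U_*$, such that either algorithm satisfies

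$$\|u_{k+1}-u_k\|\le\Phi(u_k)-\Phi(u_{k+1}). \tag{6}$$

Hence the iterates have finite length and converge. Moreover, $N(\epsilon)\le\Phi(u_0)/\epsilon$, and $N(\epsilon)=o(1/\epsilon)$ for each run.

**Proof.** By (4), $r_L\asymp\|\Pi_L\nabla J\|$. Equivalence of norms on the finitely many spaces $L+\mathbb Rv$ therefore gives $\Gamma'\ge1$ with

$$r_{L+\mathbb Rv}(u)\le\Gamma'\big(r_L(u)+|\nabla J(u)^\top v|\big)\qquad(L\in\mathcal L,\ v\in V). \tag{7}$$

Put $\delta=1/(2\Gamma')$ and define

$$\psi_j(u)=\min\{\delta^{\dim L}r_L(u):\ L\in\mathcal L,\ \dim L\ge j\},\qquad j=0,\dots,n.$$

Let $L_j$ attain this minimum at $u_k$. We take $L_0=\{0\}$, and necessarily $L_n=\mathbb R^n$.

Fix $j\ge1$ and $v\in V\setminus L_{j-1}$, and let $L'=L_{j-1}+\mathbb Rv$. Evaluate all functions at $u_k$. Minimality of $L_{j-1}$ gives $r_{L_{j-1}}\le\delta r_{L'}$. By (7) and $\dim L'\ge j$,

$$|g_k^\top v|\ge\delta r_{L'}\ge\psi_j\ge\delta^nr_{L_j}.$$

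Thus $B_{L_j}\ge A_{L_{j-1}}$ for $\kappa=\delta^n$. With $K_3=\delta^nK_2$, Lemma 3.2 gives

$$\psi_j(u_{k+1})-\psi_j(u_k)\le\delta^{\dim L_j}\big(r_{L_j}(u_{k+1})-r_{L_j}(u_k)\big)\le t_k\big(K_1A_{L_j}-K_3A_{L_{j-1}}\big).$$

Define

$$\Phi=\frac1{K_3}\sum_{j=1}^n\Big(\frac{K_1}{K_3}\Big)^{j-1}\psi_j .$$

The weighted inequalities telescope. Since $A_{L_n}=0$ and $A_{L_0}\ge\|d_k\|$, we obtain (6). The other properties of $\Phi$ follow from Lemma 3.1.

Finally, let $R_k=\sum_{j\ge k}\|u_{j+1}-u_j\|$. Then $R_0\le\Phi(u_0)$, $R_k\to0$, and

$$N(\epsilon)\le k+R_k/\epsilon\qquad\text{for every }k. \tag{8}$$

This proves both complexity bounds. ∎

## 4 Sublinear and linear rates of convergence

The test (2) bounds the distance to $U_*$ by a power of the current step. Theorem 3.2 bounds the entire remaining length by that distance. Combining these two facts gives the rate.

We use Hoffman's bound [16]: the distance to the solution set of a fixed consistent linear system is at most a constant times its violation.

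**Theorem 4.1.** Under Assumption 3.1, Algorithm 1 converges to some $u_*\in U_*$.

(i) If $0<\tau<1$, then $\|u_k-u_*\|=O(k^{-\tau/(1-\tau)})$ and $N(\epsilon)=O(\epsilon^{\tau-1})$.

(ii) If $\tau\ge1$, the convergence is R-linear and $N(\epsilon)=O(\log(1/\epsilon))$.

**Proof.** Let $u_*$ be the limit given by Theorem 3.2. Put $g_*=\nabla J(u_*)$, $\tau'=\min\{\tau,1\}$ and $\varepsilon_k=\|d_k\|^{\tau'}$. There is $\nu_k\ge0$, with support $I_k$, such that

$$\|g_k+\mathcal A^\top\nu_k\|+\|(\hat b-\mathcal Au_k)_{I_k}\|=O(\varepsilon_k). \tag{9}$$

For Step 3, take its multiplier. For a split step, take $\mu_k^x$ together with the multipliers of the local constraints, and apply (2). In either case, a row that is active in the QO has slack $O(\|d_k\|)$ at $u_k$.

We now use the error-bound argument of Luo and Tseng. Fix a set $I$ that equals $I_k$ infinitely often. By (9) and closedness of finitely generated cones, $\mathcal A_Iu_*=\hat b_I$ and $-g_*\in\{\mathcal A_I^\top\nu:\nu\ge0\}$. Thus $u_*\in U_*$, and the system

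$$Q\hat u=Qu_*,\quad \mathcal A\hat u\le\hat b,\quad \mathcal A_I\hat u=\hat b_I,\quad g_*+\mathcal A_I^\top\hat\nu=0,\quad\hat\nu\ge0$$

is consistent. Every solution has $\nabla J(\hat u)=g_*$, so $\hat u\in U_*$.

When $I_k=I$, Hoffman's bound gives a solution $(\hat u,\hat\nu)$ whose distance from $(u_k,(\nu_k)_I)$ is

$$D_k=O(\|Q(u_k-u_*)\|+\varepsilon_k).$$

If $m_h$ is the strong convexity modulus of $h$, then

$$\begin{aligned}
m_h\|Q(u_k-u_*)\|^2&\le(g_k-g_*)^\top(u_k-\hat u)\\
&=(g_k+\mathcal A^\top\nu_k)^\top(u_k-\hat u)+((\nu_k)_I-\hat\nu)^\top(\hat b-\mathcal Au_k)_I\\
&=O(\varepsilon_kD_k).
\end{aligned}$$

So $D_k^2=O(\varepsilon_kD_k+\varepsilon_k^2)$, which means $D_k=O(\varepsilon_k)$. By Theorem 3.2,

$$\|u_k-u_*\|\le R_k\le\Phi(u_k)-\Phi(u_*)=\Phi(u_k)-\Phi(\hat u)=O(\varepsilon_k).$$

There are only finitely many sets $I$. Hence (3) gives $\gamma>0$ such that

$$R_k-R_{k+1}\ge\gamma R_k^{1/\tau'}\qquad\text{for all large }k.$$

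This proves (ii). For (i), put $\omega=1/\tau-1$. Convexity of $r\mapsto r^{-\omega}$ gives $R_{k+1}^{-\omega}-R_k^{-\omega}\ge\omega\gamma$, so $R_k=O(k^{-\tau/(1-\tau)})$. Taking $k=\lceil\epsilon^{\tau-1}\rceil$ in (8) completes the proof. ∎

## 5 A class of examples and applications

### 5.1 Least-distance problems that execute programs

A *program* has finitely many states, an initial state, and finitely many counters. The counters start at $0$ and remain nonnegative along the run. Each state $i$ tests a counter $l(i)$, and takes a transition $i^+$ if it is positive and $i^0$ if it is zero. A transition specifies:

- the next state;
- a change in $\{-1,0,1\}$ for each counter;
- a *factor* in $[\frac12,2]$, equal to $1$ unless stated otherwise;
- an *output* in $\mathbb Z^2$, equal to $0$ unless stated otherwise.

The *scale* $\lambda_k$ is the product of the first $k$ factors, with $\lambda_0=1$. Set $Z_0=0$, and let $Z_{k+1}-Z_k$ be $\lambda_k$ times the output of the transition taken at time $k$. The program is *summable* if $\sum_k\lambda_k<\infty$.

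**Lemma 5.1.** For every program, there are vectors $z_k$, matrices $\Lambda,W,P$, and a partition of the rows of $\Lambda$ into groups $\mathcal I_j$, such that the vectors $\phi_k$ with components $(\phi_k)_j=\min_{i\in\mathcal I_j}(\Lambda z_k)_i$ satisfy

$$z_{k+1}=z_k-W\phi_k,\qquad Z_{k+1}=Z_k+P\phi_k,\qquad 3\lambda_k\le(\Lambda z_k)_i\le5\lambda_k . \tag{10}$$

All these data are rational if the factors are rational.

**Proof.** Encode a configuration by $z=(\lambda,(\omega_i),(\xi_l))$. Here $\omega_i=\lambda$ for the current state and $\omega_i=0$ for the other states. If counter $l$ has value $n_l$, then $\xi_l=2^{-n_l}\lambda$. Every coordinate lies in $[0,\lambda]$, and each transition acts linearly on $z$.

For each state $i$ and each coordinate $\zeta$ of $z$, consider

$$\min\{\zeta,\ \omega_i,\ 2(\lambda-\xi_{l(i)})\}\qquad\text{and}\qquad\min\{\zeta,\ \omega_i\}.$$

The first equals $\zeta$ if $i^+$ is the next transition, and $0$ otherwise. The second minus the first has the same property for $i^0$. Summing over transitions, we see that $z_{k+1}-z_k$ and $Z_{k+1}-Z_k$ are fixed linear combinations of these minima.

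Every linear form inside a minimum takes values in $[0,2\lambda]$. Add $3\lambda$ to each form, and let the shifted forms of each minimum make up one group of rows of $\Lambda$. Add one more group containing only the form $3\lambda$. The original minima are then differences of components of $\phi_k$, which proves (10). ∎

Fix a summable program. Let $G_{ij}=1$ if $i\in\mathcal I_j$ and $G_{ij}=0$ otherwise. Put

$$G'=2\Lambda W-G,\qquad a_*=\sum_k\phi_k .$$

With blocks $(x,x')$ and $(y,y')$, consider

$$\begin{aligned}
\min\quad&\tfrac12\big(\|x-a\|^2+\|x'\|^2\big)+\tfrac12\big(\|y-a\|^2+\|y'\|^2\big)\\
\text{s.t.}\quad&Gx+G'y+y'\le2\Lambda z_0,\\
&G'x+x'+Gy\le2\Lambda z_0 .
\end{aligned}\tag{11}$$

The variables $x',y'$ ensure that the constraint matrix has full row rank.

**Lemma 5.2.** Let $c\in[0,1]$ and $a\ge(2-c)a_*$. Algorithm 2 for (11), with $u_0=0$ and $H_k=I$, generates strictly feasible iterates satisfying

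$$x_k=y_k=\sum_{j<k}\phi_j,\qquad x'_k=y'_k=0 . \tag{12}$$

In particular, $Px_k=Z_k$ and $\lambda_k\le\|u_{k+1}-u_k\|=O(\lambda_k)$. If $c=1$, every choice of multipliers satisfies

$$\|\mu_k^x\|_1=\|\mu_k^y\|_1=\|a-x_{k+1}\|_1 .$$

**Proof.** Assume (12) at index $k$. Since $G+G'=2\Lambda W$, both systems in (11) have slack $2\Lambda z_k>0$. The constraints of the first block subproblem are therefore

$$Gd\le(2-c)\Lambda z_k,\qquad G'd+d'\le(2-c)\Lambda z_k .$$

The first system is equivalent to $d\le(2-c)\phi_k$. Since $x_k+(2-c)\phi_k\le a$, the minimizer under this system alone is $(d,d')=((2-c)\phi_k,0)$.

This point satisfies the second system strictly. Indeed, (10) and $\lambda_{k+1}\ge\lambda_k/2$ give

$$G'\phi_k-\Lambda z_k=(\Lambda z_k-G\phi_k)-2\Lambda z_{k+1}\le(2\lambda_k-6\lambda_{k+1})\mathbf 1<0 .$$

It is thus the solution of the subproblem. The second block is symmetric. Since $H_k$ is the exact Hessian and $\rho<\frac12$, the step $1/(2-c)$ is accepted. This proves (12) by induction.

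For $c=1$, the multiplier of the second system vanishes, and that of the first satisfies $G^\top\mu=a-x_{k+1}$. Each row of $G$ contains exactly one $1$, so summing the components gives the last claim. ∎

From now on, $c=1$.

### 5.2 Sharpness of the rates and of the complexity

A *doubling round* uses a counter $X\ge1$ and an empty counter $Y$. It first moves the contents of $X$ into $Y$. It then empties $Y$, incrementing $X$ twice for each decrement. This doubles $X$ in $\Theta(X)$ transitions.

**Theorem 5.1.** Let $0<\tau\le1$ and $M,M_1>0$. There is a problem (11), with its objective multiplied by a positive constant, on which Algorithm 1 with exact Hessians takes unit steps and never enters Step 3. Its iterates satisfy

$$\|u_k-u_*\|\asymp(k+1)^{-\tau/(1-\tau)},\qquad N(\epsilon)\asymp\epsilon^{\tau-1}\qquad\text{if }\tau<1,$$

$$\|u_k-u_*\|\asymp2^{-k},\qquad N(\epsilon)\asymp\log(1/\epsilon)\qquad\text{if }\tau=1 .$$

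**Proof.** For $\tau<1$, let $p=1/(1-\tau)>1$. Set $X=1$ and repeat the following: perform a doubling round, then take $\lceil p\rceil$ transitions with factor $2^{-p/\lceil p\rceil}$. During repetition $j$, we have $k\asymp2^j$ and $\lambda_k\asymp2^{-pj}$. Thus $\lambda_k\asymp(k+1)^{-p}$. For $\tau=1$, give every transition the factor $\frac12$.

In both cases, the program is summable and

$$\sum_{j\ge k}\lambda_j\asymp\lambda_k^\tau .$$

Choose $a=a_*$. By Lemma 5.2, the split iterates converge to the solution $u_*=(a,0,a,0)$, with

$$\|d_k\|\asymp\lambda_k,\qquad\|u_k-u_*\|\asymp\lambda_k^\tau,\qquad\|\mu_k^x\|+\|\mu_k^y\|=O(\lambda_k^\tau).$$

Multiplying the objective and $H_k$ by a constant leaves the iterates unchanged and multiplies the multipliers by that constant. For a sufficiently small constant, (2) holds at every iteration. ∎

**Remark 5.1.** These examples satisfy all hypotheses of the superlinear convergence theorem [1, Theorem 4.4] except $\tau>1$, so that restriction is necessary. The optimal multipliers vanish, which that theorem permits when exact Hessians are used. The examples also have KŁ exponent $\frac12$. Hence the linear rate asked about in [1, Section 6] fails for every $\tau<1$.

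**Theorem 5.2.** There is a problem (11) with rational data on which Algorithm 2 with exact Hessians satisfies

$$N(\epsilon)\ge\epsilon^{-1}\,2^{-O(\sqrt{\log(1/\epsilon)})}\qquad(\epsilon\to0).$$

**Proof.** Set $X=1$. In stage $j=1,2,\dots$, perform $j$ doubling rounds, halving the scale after each, and then halve the scale once more. Auxiliary counters keep track of the rounds using $O(j)$ further transitions.

At the start of each round of stage $j$, we have $\lambda X=2^{1-j}$. The stage therefore contributes $O(j2^{-j})$ to $\sum_k\lambda_k$, and the program is summable. Choose a rational $a\ge a_*$.

The scale is nonincreasing, and stage $j$ begins with $\lambda=2^{-(j-1)(j+2)/2}$. Take the last stage that begins with $\lambda\ge\epsilon$. Then $j=O(\sqrt{\log(1/\epsilon)})$ and $\lambda<2^{j+1}\epsilon$. Its first round takes at least $X=2^{1-j}/\lambda\ge4^{-j}/\epsilon$ transitions. By Lemma 5.2, no step up to the end of that round is shorter than $\epsilon$. ∎

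### 5.3 The limits of the split iteration

A real number is *weakly computable* if it is the limit of a computable rational sequence $(\zeta_j)$ with $\sum_j|\zeta_{j+1}-\zeta_j|<\infty$ [17]. An example going back to Specker [18] is the noncomputable number $\sum_{m\in\mathcal K}2^{-m}$, where $\mathcal K$ is the halting set.

To produce such numbers, a program must perform arbitrarily long computations with a summable scale. It can do so by shrinking the scale while it computes and restoring it just before each output.

**Lemma 5.3.** Let $(m_j,o_j,T_j)_{j\ge1}$ be a computable sequence in $\mathbb N\times\{0,\pm1\}^2\times\mathbb N$, where $0\in\mathbb N$, with $\sum_j2^{-m_j}<\infty$. There is a summable program with factors in $\{\frac12,1,2\}$ for which $Z_k$ runs through the partial sums of $\sum_j2^{-m_j}o_j$. It stays at the $j$th partial sum for at least $T_j$ transitions, and emits $o_j$ at scale $2^{-m_j}$.

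**Proof.** Counter machines compute every computable function on $\mathbb N$ [19]. Take one that, for each $j$ in turn, places $m_j$ in a counter $X$, records $o_j$ in its state, calls the subroutine below, and then waits for at least $T_j+1$ transitions.

Add two counters $D,D'$. Every transition outside the subroutine also increments $D$ and has factor $\frac12$. The subroutine is:

1. While $X>0$, decrement $X$ and increment $D'$, with factor $\frac12$.
2. While $D>0$, decrement $D$, with factor $2$.
3. Take one transition with output $o_j$.
4. While $D'>0$, take two transitions. The first decrements $D'$ and increments $D$. The second increments $D$, with factor $\frac12$.

At all times $\lambda=2^{-D-D'}$, and $D'=0$ outside the subroutine. Hence line 3 is executed at scale $2^{-m_j}$.

Between consecutive executions of line 3, the scale is first nonincreasing and then nondecreasing. It is always a power of $2$, and the number of consecutive transitions with factor $1$ is bounded. This part of the run therefore contributes $O(2^{-m_j}+2^{-m_{j+1}})$ to $\sum_k\lambda_k$. ∎

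**Theorem 5.3.** Apply Algorithm 2, with $c=1$ and exact Hessians, to strongly convex quadratic problems (1) with rational data and a rational initial point.

(i) A real number is a coordinate of the limit of some such run if and only if it is weakly computable.

(ii) There is a rational problem (11) whose limit $u_\infty$ is not computable. For this problem, neither $\|u_k-u_\infty\|$ nor $\|u_{k+1}-u_k\|$ is bounded above by a computable nonincreasing rational sequence tending to zero.

**Proof.** (i) All step sizes equal $1$. The subproblem solutions are rational and can be computed by enumerating active sets. Thus $(u_k)$ is a computable rational sequence, and it has finite length by Theorem 3.2. This proves necessity.

Conversely, let $\zeta=\lim_j\zeta_j$ be weakly computable. Replace $\zeta_j$ by $2^{-j}\lfloor2^j\zeta_j\rfloor$ for $j\ge1$, and set $\zeta_0=0$. This preserves the limit and the finite variation. Write each difference $\zeta_j-\zeta_{j-1}$ as a finite sum of terms $\pm2^{-m}$ of one sign, with $m\in\mathbb N$, and append the two terms $2^{-j},-2^{-j}$. The result is a computable, absolutely convergent infinite series with sum $\zeta$.

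Emit its terms in the first output coordinate by Lemma 5.3, and choose a rational $a\ge a_*$. Lemma 5.2 gives $P_1x_k\to\zeta$, where $P_1\ne0$ is the first row of $P$. An invertible rational linear change of the first block makes $P_1x$ a coordinate. The algorithm with exact Hessians commutes with this change.

(ii) Let $(m_j)$ be a computable enumeration of $\mathcal K$ without repetition, and take $o_j=(1,0)$. Then $P_1x_\infty=\sum_{m\in\mathcal K}2^{-m}$ is not computable.

Suppose $\|u_{k+1}-u_k\|\le\beta_k$, with $(\beta_k)$ as in the statement. Given $m$, compute $k_0$ with $\beta_{k_0}<2^{-m}$. By Lemma 5.2, an output at scale $2^{-m}$ can occur only before time $k_0$. Running the program until then decides whether $m\in\mathcal K$, a contradiction. A bound $\beta_k$ on $\|u_k-u_\infty\|$ would give the bound $2\beta_k$ on the steps, so it is also impossible. ∎

**Remark 5.2.** The same slow and noncomputable behavior occurs for exact alternating minimization. For $a\ge a_*$, minimize $\frac12\|x-a\|^2+\frac12\|y-a\|^2$ subject to

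$$Gx+(\Lambda W-G)y\le\Lambda z_0,\qquad y\le x .$$

At $x=y=\sum_{j<k}\phi_j$, the feasible increments of $x$ form the box $[0,\phi_k]$, so $x$ increases by $\phi_k$. The minimizer in $y$ under $y\le x$ alone is then $y=x$. It is feasible because $\Lambda z_{k+1}>0$. Each sweep thus executes one transition.

### 5.4 Failure of convergence under the KŁ property

**Theorem 5.4.** Algorithm 2 can generate a bounded nonconvergent sequence, with unit steps and under Assumptions 2.1 and 3.1(ii), in each of the following cases:

(a) $J$ is an indefinite quadratic;

(b) $J$ is a rational function that is convex and analytic on a neighborhood of $\mathcal F$.

In both cases, the active constraints are linearly independent at every feasible point. The problems are semialgebraic and therefore have the KŁ property.

**Proof.** Add a variable $w\in[1,2]$ to the first block of (11), with $w_0=1$. Add $\chi(Px,w)$ to its objective, where

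$$\text{(a)}\ \ \chi(Z,w)=w(Z^{(2)}-Z^{(1)}),\qquad\text{(b)}\ \ \chi(Z,w)=\frac{(Z^{(1)})^2}{w}+\frac{(Z^{(2)})^2}{3-w}.$$

The second function is convex for $0<w<3$. The feasible level sets are bounded in both cases.

By Lemma 5.3, choose a program for which $Z_k$ visits

$$(2^{-j},0),\quad(0,0),\quad(0,2^{-j}),\quad(0,0)\qquad(j=1,2,\dots),$$

staying at each of these points for at least $8^j$ transitions. Let

$$\mathcal B=\{0\le x,y\le a_*,\ x'=y'=0,\ 1\le w\le2\}.$$

The Hessian of $J$ does not depend on $a$. Choose $\bar h\ge\max_{\mathcal B}\|\nabla^2J\|$ and set $H_k=\bar hI$. Then choose $a$ so large that $-\nabla_xJ\ge\bar ha_*$ and $-\nabla_yJ\ge\bar ha_*$ on $\mathcal B$.

The unconstrained directions in $x$ and $y$ now dominate $\phi_k$, so the subproblem calculation of Lemma 5.2 is unchanged. Each step stays in the convex set $\mathcal B$, where $H_k$ dominates the Hessian. Hence the unit step is accepted and Assumption 3.1(ii) holds. By induction, (12) holds and

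$$w_{k+1}=\Pi_{[1,2]}\big(w_k-\partial_w\chi(Z_k,w_k)/\bar h\big).$$

At $Z=(2^{-j},0)$ we have $\partial_w\chi\le-4^{-j-1}$, and at $Z=(0,2^{-j})$ we have $\partial_w\chi\ge4^{-j-1}$. Since $8^j4^{-j-1}\to\infty$, the sequence $(w_k)$ takes each of the values $1$ and $2$ infinitely often. ∎

## 6 Conclusions and Perspectives

For the convex class studied here, slack sharing alone makes the iterates converge with finite length. The multiplier test makes the limit optimal and determines its worst-case rate. As $\tau$ falls below $1$, this rate becomes exactly $k^{-\tau/(1-\tau)}$. Without the test, the iteration can execute arbitrary programs, and every weakly computable number occurs as a coordinate of a limit.

Three questions remain.

(i) The constant obtained in Theorem 3.2 grows very rapidly with $n$. What is its correct dependence on the dimension and on the number of coupling rows?

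(ii) The examples of Section 5 rely on exact relations among their coefficients. Does the split iteration converge linearly for almost all strongly convex quadratic programs?

(iii) What is the smallest number of coupling rows that permits a noncomputable limit?
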